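\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\To}{\rightrightarrows}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Id}{Id}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Linear relations and infinite gaps for\\ ``bigger conjugate'' functions}
\author{Claude}
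\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Borwein, Wang and Yao used linear relations and normal cones to refute a conjugation formula for BC--functions proposed by Simons. They refuted a harder variant of it by means of one particular operator on $\ell^2$.

We show that the harder variant fails, with an infinite gap, for \emph{every} maximally monotone linear relation with nonclosed domain in a reflexive space, the second operator being the normal cone of a suitable bounded set. If the domain is closed, then no bounded set gives a counterexample. We also determine which operators satisfy the formula against all admissible partners, both among linear relations and among arbitrary operators in finite dimensions. In particular, the formula is valid throughout a space if and only if the dimension is at most one.
\end{abstract}

\section{Introduction}

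In what follows, $X$ is a real reflexive Banach space, $X^*$ is its dual, and $\scal{\cdot}{\cdot}$ is the pairing. The closed unit balls are $B_X$ and $B_{X^*}$. The duality map is $J:=\partial(\frac12\|\cdot\|^2)$, so $x^*\in Jx$ means $\scal{x}{x^*}=\|x\|^2=\|x^*\|^2$.

For $A\colon X\To X^*$, we write $\gra A$, $\dom A$ and $\ran A$ for its graph, domain and range. The operator is \emph{monotone} when $\scal{x-y}{x^*-y^*}\ge0$ for any two points $(x,x^*),(y,y^*)$ of $\gra A$. It is \emph{maximally monotone} when, in addition, its graph lies in no larger monotone graph. It is a \emph{linear relation} when $\gra A$ is a linear subspace; such a relation may be multivalued. We shall often use that a maximally monotone graph is sequentially closed in the norm$\times$weak topology. By reflexivity, $A^{-1}(rB_{X^*})$ is then closed for every $r>0$.

For $C\subseteq X$, the symbols $\iota_C$, $\sigma_C$, $N_C$, $d(\cdot,C)$ and $C^\perp$ stand for the indicator function, support function, normal cone operator, distance function and annihilator. A \emph{segment} always has distinct endpoints, and $\NN:=\{1,2,\ldots\}$. Our remaining notation is that of \cite{BBWY,Si}.

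\section{BC--functions}

A proper convex $F\colon X\times X^*\to\left]-\infty,+\infty\right]$ is called a \emph{BC--function} \cite{Si} provided that $F^*(x^*,x)\ge F(x,x^*)\ge\scal{x}{x^*}$ everywhere. \emph{All BC--functions in this paper are assumed to be lower semicontinuous.} The set on which $F$ equals the pairing is denoted by $\pos F$, and $F$ \emph{represents} $A$ if $\pos F=\gra A$. The basic example is the Fitzpatrick function of a maximally monotone operator $A$,
\[
F_A(x,x^*):=\sup_{(a,a^*)\in\gra A}\big(\scal{x}{a^*}+\scal{a}{x^*}-\scal{a}{a^*}\big).
\]

Given BC--functions $F_1,F_2$, put
\begin{align*}
(F_1\Box_2F_2)(x,x^*)&:=\inf_{v^*\in X^*}\big[F_1(x,v^*)+F_2(x,x^*-v^*)\big],\\
\Phi(z,z^*)&:=(F_1\Box_2F_2)^*(z^*,z),\\
\Psi(z,z^*)&:=\inf_{v^*\in X^*}\big[F_1^*(v^*,z)+F_2^*(z^*-v^*,z)\big].
\end{align*}
The pair to which $\Phi$ and $\Psi$ refer will be clear from the context. The Fenchel--Young inequality gives $\Phi\le\Psi$. We call $(F_1,F_2)$ \emph{exact} if $\Phi=\Psi$ and the infimum defining $\Psi$ is always attained. The pair has an \emph{infinite gap} at $(z,z^*)$ if $\Phi(z,z^*)<+\infty=\Psi(z,z^*)$.

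Let $P_X(x,x^*):=x$. We call $(F_1,F_2)$ \emph{admissible} if $P_X\dom F_1$ meets $P_X\dom F_2$ and there is an increasing $j\colon[0,+\infty[\,\to[0,+\infty[$ such that
\begin{equation}\label{align}
(x,x^*)\in\pos F_1,\quad (y,y^*)\in\pos F_2,\quad x\ne y,\quad \scal{x-y}{y^*}=\|x-y\|\,\|y^*\|
\end{equation}
implies
\begin{equation}\label{growth}
\|y^*\|\le j\big(\|x\|+\|x^*+y^*\|+\|y\|+\|x-y\|\,\|y^*\|\big).
\end{equation}
This is the hypothesis of Simons' extension (Fact~\ref{f:Si}) of the sum theorem of Br\'ezis, Crandall and Pazy \cite{BCP}; see also \cite{SZ}. The following question is \cite[Problem~2.2]{BBWY}.

\begin{problem}\label{prob}
Is every admissible pair exact?
\end{problem}

Simons' original question \cite[Problem~34.7]{Si} asks instead whether, for every admissible pair and every $(z,z^*)$, there is $x^*$ with
\begin{equation}\label{orig}
F_1^*(x^*,z)+F_2^*(z^*-x^*,z)\le\Phi(z,x^*).
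\end{equation}
The main theorem of Bauschke, Borwein, Wang and Yao \cite[Theorem~4.3]{BBWY} disproves \eqref{orig} for pairs $(F_A,F_{N_C})$ with $A$ linear and at most single-valued and $C$ bounded. It verifies admissibility when $C$ is the unit ball of a Hilbert space. The pairs in that theorem satisfy a transversality condition and are exact, so they say nothing against Problem~\ref{prob}.

Problem~\ref{prob} is answered in \cite[Example~5.2]{BBWY} by a separate construction. It uses a segment and the adjoint of a specific skew operator on $\ell^2$, and it exhibits a point where $\Phi\le\frac18$ and $\Psi=\frac12$. This example is reproduced in the survey \cite{BY}, and we know of no later progress on the problem. Conditions of closedness type on conjugates of Fitzpatrick functions, which are related to exactness, are studied in \cite{BGW}.

Our main result, Theorem~\ref{main}, settles the harder problem for the class of pairs considered in \cite[Theorem~4.3]{BBWY}, with no transversality, single-valuedness or Hilbert space assumption:
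\begin{quote}
\emph{A maximally monotone linear relation $A$ admits a bounded closed convex set $C$ with $(F_A,F_{N_C})$ admissible and not exact if and only if $\dom A$ is not closed.}
\end{quote}
In that case $C$ can be written down explicitly, $j$ can be taken affine, and the gap is infinite at $(z,z^*)$ for generic $z\in C$ and all $z^*$. The same pair also violates \eqref{orig}.

Section~\ref{s:aux} lists the results we need and characterizes admissibility. Section~\ref{s:main} contains the main theorem. In Section~\ref{s:class} we allow arbitrary partners $F_2$, give a counterexample in the plane, and obtain the classification announced in the abstract (Theorem~\ref{class}).

\section{Auxiliary results}\label{s:aux}

\begin{fact}[Rockafellar]\label{f:Roc}
\emph{(See \cite{Roc}.)} Let $A,B\colon X\To X^*$ be maximally monotone.
\begin{enumerate}
\item If $\dom A\cap\inte\dom B\neq\varnothing$, then $A+B$ is maximally monotone.
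\item If $\dom A$ is bounded, or if $A$ is coercive, then $\ran A=X^*$.
\end{enumerate}
In particular, $A+\partial h$ is onto whenever $h\colon X\to\RR$ is continuous and convex with $h(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.
\end{fact}

\begin{fact}[Fitzpatrick; Burachik and Svaiter]\label{f:Fitz}
\emph{(See \cite{Fitz,BS} and \cite[Theorem~21.4]{Si}.)} If $A$ is maximally monotone, then $F_A$ is a BC--function representing $A$. Conversely, every BC--function $F$ represents a maximally monotone operator $A$. Moreover, $F\ge F_A$, and $F^*(x^*,x)=\scal{x}{x^*}$ on $\gra A$.
\end{fact}

Thus, if $F_1$ and $F_2$ represent $A$ and $B$, then $F_1\Box_2F_2$ majorizes the pairing, and
\begin{equation}\label{ongraph}
(F_1\Box_2F_2)(u,u^*)=\Phi(u,u^*)=\Psi(u,u^*)=\scal{u}{u^*}\quad\text{on }\gra(A+B).
\end{equation}
At such points the infimum defining $\Psi$ is attained.

\begin{fact}[Simons and Z\u{a}linescu]\label{f:SZ}
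\emph{(See \cite[Theorem~4.2]{SZ}.)} A pair $(F_1,F_2)$ of BC--functions is exact if $\bigcup_{\lambda>0}\lambda[P_X\dom F_1-P_X\dom F_2]$ is a closed subspace.
\end{fact}

\begin{fact}[Simons]\label{f:Si}
\emph{(See \cite[Theorem~34.3]{Si}.)} If $F_1,F_2$ represent $A,B$ and $(F_1,F_2)$ is admissible, then $A+B$ is maximally monotone.
\end{fact}

\begin{fact}\label{f:lin}
\emph{(See \cite[Propositions~2.4 and~5.5]{BWY} and \cite[Corollary~5.9]{BBBRW}.)} Let $A$ be a maximally monotone linear relation, and let $C$ be nonempty, closed and convex. Then $A0=(\dom A)^\perp$ and
\begin{gather*}
F_A^*(x^*,x)=\iota_{\gra A}(x,x^*)+\scal{x}{x^*},\\
F_{N_C}(x,x^*)=F_{N_C}^*(x^*,x)=\iota_C(x)+\sigma_C(x^*).
\end{gather*}
\end{fact}

\begin{fact}[Minty]\label{f:Minty}
\emph{(See \cite[Theorems~12.12 and~12.41]{RW}.)} A monotone operator $A$ on $\RR^d$ is maximal if and only if $\Id+A$ is onto. In that case $\overline{\dom A}$ is convex, and its relative interior lies in $\dom A$.
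\end{fact}

The next result shows that admissibility depends neither on the order of the pair, nor on the choice of representatives, nor on the equivalent norm used. It is a uniform version of the criterion of \cite{BCP} in terms of bounded Yosida approximations, and we use the same regularization.

\begin{proposition}\label{p:adm}
Let $F_1,F_2$ be BC--functions representing $A,B$. Then $(F_1,F_2)$ is admissible if and only if both of the following hold.
\begin{enumerate}
\item $A+B$ is maximally monotone.
\item There is an increasing function $\kappa$ such that every $(u,u^*)\in\gra(A+B)$ has a decomposition $u^*=a^*+b^*$ with $a^*\in Au$, $b^*\in Bu$ and $\|b^*\|\le\kappa(\|u\|+\|u^*\|)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $x^*\in Ax$, $y^*\in By$ and $\scal{x-y}{y^*}=\|x-y\|\,\|y^*\|$. Let $u^*=a^*+b^*$ with $a^*\in Au$ and $b^*\in Bu$. By monotonicity,
\begin{equation}\label{key}
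\begin{split}
\scal{x-u}{x^*+y^*-u^*}&=\scal{x-u}{x^*-a^*}+\scal{y-u}{y^*-b^*}+\scal{x-y}{y^*-b^*}\\
&\ge\|x-y\|\big(\|y^*\|-\|b^*\|\big).
\end{split}
\end{equation}

``$\Leftarrow$'': Fix $(u_0,u_0^*)\in\gra(A+B)$. Then $u_0\in P_X\dom F_1\cap P_X\dom F_2$. Assume \eqref{align}, and set $s^*:=x^*+y^*$ and $r:=\|x\|+\|s^*\|+\|u_0\|+\|u_0^*\|$. By Fact~\ref{f:Roc}, there is $(u,u^*)\in\gra(A+B)$ with $s^*-u^*\in J(u-x)$. With $\delta:=\|u-x\|=\|u^*-s^*\|$, we have
\[
0\le\scal{u-u_0}{u^*-u_0^*}\le-\delta^2+2\delta r+r^2 .
\]
Hence $\delta\le3r$ and $\|u\|+\|u^*\|\le7r$. Decompose $u^*$ as in (ii). The left side of \eqref{key} equals $-\delta^2$, so $\|y^*\|\le\|b^*\|\le\kappa(7r)$. This yields \eqref{growth} with $j(\gamma):=\kappa\big(7(\gamma+\|u_0\|+\|u_0^*\|)\big)$.

``$\Rightarrow$'': Item (i) is Fact~\ref{f:Si}. Let $u^*=a^*+b^*$ be any decomposition of $(u,u^*)\in\gra(A+B)$, and let $\lambda>0$. Apply Fact~\ref{f:Roc} in $X\times X$ to the operator $(x,y)\mapsto(Ax-u^*)\times By$ and the function $h(x,y):=\frac12\|x-u\|^2+\frac1{2\lambda}\|x-y\|^2$. We obtain $x^*\in Ax$ and $y^*\in By$, depending on $\lambda$, such that
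\[
\lambda y^*\in J(x-y),\qquad u^*-x^*-y^*\in J(x-u).
\]
Now \eqref{key} reads $\|x-u\|^2+\lambda\|y^*\|^2\le\lambda\|y^*\|\,\|b^*\|$, whence $\|y^*\|\le\|b^*\|$. As $\lambda\downarrow0$, it follows that $x\to u$, $y\to u$, $x^*+y^*\to u^*$ and $\|x-y\|\,\|y^*\|\to0$.

Either $x=y$ and $y^*=0$, or \eqref{align} holds. So $\|y^*\|\le j(2\|u\|+\|u^*\|+1)$ for all small $\lambda$. A weak sequential cluster point $c^*$ of the $y^*$ obeys the same bound and satisfies $c^*\in Bu$ and $u^*-c^*\in Au$. Take $\kappa(\gamma):=j(2\gamma+1)$.
\end{proof}

\section{The main result}\label{s:main}

In this section, $A\colon X\To X^*$ is a maximally monotone linear relation. Set
\[
D_0:=\{0\},\qquad D_n:=A^{-1}(nB_{X^*})\quad(n\in\NN).
\]
These sets are closed, convex and symmetric, and they increase to $\dom A$. Define
\begin{equation}\label{defC}
\varphi:=\sum_{n\ge0}5^n\,d(\cdot,D_n),\qquad C:=\{x\in X\mid\varphi(x)\le1\}.
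\end{equation}
Functionals of this kind are familiar from the theory of approximation spaces \cite[Chapter~7]{BL}. The function $\varphi$ is even, convex and lower semicontinuous, with $\varphi(0)=0$ and $\varphi\ge\|\cdot\|$. Hence $C$ is a symmetric closed convex subset of $B_X$ containing $0$.

If $n\in\NN$ and $a\in D_n$, then only the terms of index less than $n$ contribute to $\varphi(a)$. Distance functions are nonexpansive and $\sum_{k<n}5^k\le5^n/4$, so
\begin{equation}\label{phi}
\varphi(a)\le\varphi(y)-5^nd(y,D_n)+\tfrac14\,5^n\|y-a\|\qquad(y\in C,\ a\in D_n).
\end{equation}

We need two lemmas. The first replaces the resolvent, and the second shows that points of $C$ can be approximated from $\gra A$ with uniformly bounded pairings.

\begin{lemma}\label{l:res}
For $y\in X$ and $n\in\NN$, there is $(a,a^*)\in\gra A$ with $\|a^*\|\le n$ and $\scal{y-a}{a^*}=n\|y-a\|$.
\end{lemma}

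\begin{proof}
Since $0\in\dom A^{-1}$, Fact~\ref{f:Roc} shows that $A^{-1}+N_{nB_{X^*}}\colon X^*\To X$ is maximally monotone and onto. Choose $a^*$ and $a\in A^{-1}a^*$ with $y-a\in N_{nB_{X^*}}(a^*)$.
\end{proof}

\begin{lemma}\label{l:form}
There is an absolute constant $\mu$ with the following property. For every $z\in C$, there is a sequence $(a_n,a_n^*)_{n\in\NN}$ in $\gra A$ such that
\[
a_n\to z,\qquad\scal{a_n}{a_n^*}\le\mu,\qquad|\scal{x}{a_n^*}|\le\mu\quad\text{for all }x\in C.
\]
\end{lemma}

\begin{proof}
Put $(a_0,a_0^*):=(0,0)$. For $n\in\NN$, let $a_n$ be a point of $D_n$ nearest to $z$, and take $a_n^*\in Aa_n$ with $\|a_n^*\|\le n$. Then $\|z-a_n\|\le5^{-n}$ for all $n\ge0$. The differences $(u_k,u_k^*):=(a_k-a_{k-1},a_k^*-a_{k-1}^*)$ belong to $\gra A$, and
\[
\|u_k\|\le6\cdot5^{-k},\qquad\|u_k^*\|\le2k .
\]
Given $x\in C$, construct $(v_l,v_l^*)\in\gra A$ from $x$ in the same way, so that $x=\sum_{l\ge1}v_l$.

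Set $\delta_k:=(12k\,5^{-k})^{1/2}$. If $l\ge k$, then $|\scal{v_l}{u_k^*}|\le12k\,5^{-l}\le\delta_k\delta_l$. If $l<k$, then likewise $|\scal{u_k}{v_l^*}|\le\delta_k\delta_l$. The symmetric bilinear form $\scal{u}{v^*}+\scal{v}{u^*}$ is positive semidefinite on $\gra A$, so the Cauchy--Schwarz inequality gives
\[
|\scal{v_l}{u_k^*}+\scal{u_k}{v_l^*}|\le2\scal{u_k}{u_k^*}^{1/2}\scal{v_l}{v_l^*}^{1/2}\le2\delta_k\delta_l .
\]
Therefore $|\scal{v_l}{u_k^*}|\le3\delta_k\delta_l$ for all $k,l\in\NN$. Summing over $k\le n$ and all $l$, we get
\[
|\scal{x}{a_n^*}|\le\mu:=3\Big(\sum_{k\ge1}\delta_k\Big)^2<+\infty .
\]
Taking $x=z$ and summing only over $k,l\le n$ gives $\scal{a_n}{a_n^*}\le\mu$.
\end{proof}

\begin{theorem}\label{main}
Let $A\colon X\To X^*$ be a maximally monotone linear relation, and let $C$ be given by \eqref{defC}. In \emph{(i)--(iv)}, consider the pair $(F_1,F_2)=(F_A,F_{N_C})$.
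\begin{enumerate}
\item Condition \eqref{align} implies $\|y^*\|\le3\|x^*+y^*\|+1$. Hence the pair is admissible with $j(\gamma)=3\gamma+1$, and $A+N_C$ is maximally monotone.
\item If $X$ is a Hilbert space, then \eqref{align} implies $\|y^*\|\le\|x^*+y^*\|$, so every increasing $j$ with $j(\gamma)\ge\gamma$ will do.
\item $\Phi(z,z^*)\le\sigma_C(z^*)+2\mu$ for all $z\in C$ and $z^*\in X^*$.
\item Suppose that $\dom A$ is not closed. Then $C\smallsetminus\dom A$ is a dense $G_\delta$ subset of $C$. For every $z$ in this set and all $z^*,x^*,v^*\in X^*$,
\[
F_A^*(v^*,z)+F_{N_C}^*(z^*-v^*,z)=+\infty>(F_A\Box_2F_{N_C})^*(x^*,z).
\]
In particular, the gap at $(z,z^*)$ is infinite, and \eqref{orig} fails as well.
\item Suppose that $\dom A$ is closed. Then $(F_A,F_{N_K})$ is exact for every bounded closed convex set $K$ for which $A+N_K$ is maximally monotone, and hence for every such $K$ that makes the pair admissible.
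\end{enumerate}
\end{theorem}

\begin{proof}
(i): Assume \eqref{align}, so that $x^*\in Ax$, $y\in C$ and $y^*\in N_C(y)$. Set $s^*:=x^*+y^*$, and choose $n\in\NN$ with $2\|s^*\|<n\le2\|s^*\|+1$. It is enough to prove $\|y^*\|\le\|s^*\|+n$. Suppose this is false. For $(a,a^*)\in\gra A$ with $\|a^*\|\le n$, we then have
\[
\scal{x-y}{x^*-a^*}=\scal{x-y}{s^*-a^*}-\|x-y\|\,\|y^*\|<0 .
\]
Since $\scal{x-a}{x^*-a^*}\ge0$, it follows that $\scal{y-a}{x^*-a^*}>0$. That is,
\begin{equation}\label{test}
\scal{y-a}{y^*}<\scal{y-a}{s^*-a^*}\quad\text{whenever }(a,a^*)\in\gra A,\ \|a^*\|\le n.
\end{equation}
In particular, $y\notin D_n$.

Take $(a,a^*)$ from Lemma~\ref{l:res}, and let $b$ be a point of $D_n$ nearest to $y$. Put
\[
u:=\frac{y-a}{\|y-a\|},\qquad w:=\frac{y-b}{\|y-b\|},\qquad\tau:=\|y-b\|\le\|y-a\|.
\]
Applying \eqref{test} at $a$ and at $b$ gives
\begin{equation}\label{slopes}
\scal{u}{y^*}<\|s^*\|-n,\qquad\scal{w}{y^*}<\|s^*\|+n .
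\end{equation}
By \eqref{phi} and the convexity of $\varphi$ on $[a,y]$,
\[
\varphi(y-\tau u)\le\varphi(y)+\tfrac14\,5^n\tau,\qquad
\varphi(y-\tau w)=\varphi(b)\le\varphi(y)-\tfrac34\,5^n\tau .
\]
Hence $y':=\frac34(y-\tau u)+\frac14(y-\tau w)$ satisfies $\varphi(y')\le\varphi(y)\le1$, so $y'\in C$. From $y^*\in N_C(y)$ and \eqref{slopes}, we obtain
\[
0\le\tau^{-1}\scal{y-y'}{y^*}=\tfrac34\scal{u}{y^*}+\tfrac14\scal{w}{y^*}<\|s^*\|-\tfrac n2<0,
\]
which is absurd. This proves the estimate. Since $0\in\dom A\cap C$, the pair is admissible, and Fact~\ref{f:Si} applies.

(ii): We use the classical argument based on invariance under resolvents; compare \cite[Chapter~IV]{Bre}. For $\lambda>0$, the map $R:=(\Id+\lambda A)^{-1}$ is nonexpansive and fixes $0$. If $a^*\in Aa$, then $p^*:=(a-Ra)/\lambda\in A(Ra)$, and monotonicity gives $\|p^*\|\le\|a^*\|$. Thus $R(D_n)\subseteq D_n$ for all $n$. Consequently, $\varphi\circ R\le\varphi$ and $R(C)\subseteq C$.

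Assume \eqref{align} with $y^*\neq0$. Then $y^*$ is a positive multiple of $x-y$, so $y$ is the projection of $x$ onto $C$. Since $x=R(x+\lambda x^*)$,
\[
\|x-y\|\le\|x-Ry\|\le\|x-y+\lambda x^*\|.
\]
Squaring and letting $\lambda\downarrow0$ yields $\scal{x-y}{x^*}\ge0$. Hence $\scal{y^*}{x^*}\ge0$ and $\|x^*+y^*\|\ge\|y^*\|$.

(iii): Take $(a_n,a_n^*)$ from Lemma~\ref{l:form}. For $x\in C$ and $v^*\in X^*$,
\[
F_A(x,v^*)\ge\scal{x}{a_n^*}+\scal{a_n}{v^*}-\scal{a_n}{a_n^*}\ge\scal{a_n}{v^*}-2\mu\;\longrightarrow\;\scal{z}{v^*}-2\mu .
\]
Also, $F_{N_C}(x,w^*)\ge\iota_C(x)+\scal{z}{w^*}$ for all $(x,w^*)$. Therefore
\[
(F_A\Box_2F_{N_C})(x,x^*)\ge\iota_C(x)+\scal{z}{x^*}-2\mu\quad\text{on }X\times X^*.
\]
Now take conjugates at $(z^*,z)$.

(iv): The formula $|a|:=\min\{\|a^*\|\mid a^*\in Aa\}$ defines a seminorm on $\dom A$, and $D_n=\{a\in\dom A\mid|a|\le n\}$ for $n\in\NN$. This seminorm is unbounded on $B_X\cap\dom A$. Otherwise, $B_X\cap\dom A=B_X\cap D_n$ for some $n$, and $\dom A$ would be closed.

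Fix $m\in\NN$, and choose $u_k\in\dom A$ with $\|u_k\|\to0$ and $|u_k|=2m+1$. Let $y\in C\cap D_m$ and $0<\eta<1$. Then $\eta y+u_k\in D_{3m+1}\smallsetminus D_m$, and \eqref{phi} gives
\[
\varphi(\eta y+u_k)\le\varphi(\eta y)+\tfrac14\,5^{3m+1}\|u_k\|\le\eta+\tfrac14\,5^{3m+1}\|u_k\|.
\]
So $\eta y+u_k\in C\smallsetminus D_m$ for large $k$. Letting $k\to\infty$ and then $\eta\uparrow1$, we see that the relatively open set $C\smallsetminus D_m$ is dense in $C$. By Baire's theorem, $C\smallsetminus\dom A=\bigcap_m(C\smallsetminus D_m)$ is a dense $G_\delta$ in $C$. For $z\notin\dom A$, Fact~\ref{f:lin} gives $F_A^*(\cdot,z)\equiv+\infty$. Combine this with (iii).

(v): Write $Y:=\dom A$, so that $A0=Y^\perp$ and $Y\cap K\ne\varnothing$. For the pair $(F_A,F_{N_K})$,
\begin{equation}\label{PhiK}
\Phi(z,z^*)=\sup_{x\in K,\ v^*,w^*\in X^*}\big[\scal{x}{z^*}+\scal{z}{v^*+w^*}-F_A(x,v^*)-\sigma_K(w^*)\big].
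\end{equation}
Fix $x\in Y\cap K$, and let $v^*$ run through $Ax$ and $w^*$ through $X^*$. Since $Ax$ is a coset of $Y^\perp$, this shows that $\Phi(z,z^*)=+\infty$ if $z\notin Y\cap K$. In that case there is nothing to prove.

Let $z\in Y\cap K$ and $a^*\in Az$. By weak compactness, some $x\in Y\cap K$ maximizes $\scal{\cdot}{z^*-a^*}$ over $Y\cap K$. The functional $b\mapsto\scal{x-z}{b^*}$, where $b^*\in Ab$, is well defined and linear on $Y$. It is continuous by the open mapping theorem, applied to $P_X\colon\gra A\to Y$. Extend it to $d^*\in X^*$, and set $v^*:=a^*-d^*$. Writing the points of $\gra A$ as $(z+b,a^*+b^*)$, we find
\begin{align*}
F_A(x,v^*)&=\scal{x-z}{a^*}+\scal{z}{v^*}+\sup_{(b,b^*)\in\gra A}\big[\scal{x-z}{b^*}-\scal{b}{d^*}-\scal{b}{b^*}\big]\\
&=\scal{x-z}{a^*}+\scal{z}{v^*}.
\end{align*}
Hence \eqref{PhiK}, with $w^*=0$, gives
\begin{equation}\label{lower}
\Phi(z,z^*)\ge\scal{z}{a^*}+\scal{x}{z^*-a^*}.
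\end{equation}

Take $x^*\in Ax$. Since $z^*-a^*\in N_{Y\cap K}(x)$, adding the point $(x,x^*+z^*-a^*)$ to $\gra(A+N_K)$ preserves monotonicity. By maximality, the point already belongs to this graph. Thus $z^*-a^*=p^*+c^*$ with $p^*\in Y^\perp$ and $c^*\in N_K(x)$. Now $a^*+p^*\in Az$, and Fact~\ref{f:lin} yields
\[
F_A^*(a^*+p^*,z)+F_{N_K}^*(c^*,z)=\scal{z}{a^*}+\scal{x}{c^*}=\scal{z}{a^*}+\scal{x}{z^*-a^*}.
\]
Together with \eqref{lower}, this proves exactness. The last assertion follows from Fact~\ref{f:Si}.
\end{proof}

\begin{example}\label{ex:sa}
Theorem~\ref{main} gives a negative answer to Problem~\ref{prob} for every unbounded positive selfadjoint operator and every unbounded skew-adjoint operator on a Hilbert space. Examples are the Dirichlet Laplacian on $L^2(0,1)$ and $d/dt$ on $L^2(\RR)$.
\end{example}

\begin{remark}
The segment in \cite[Example~5.2]{BBWY} lies in the domain of the linear operator. No bounded closed convex $K\subseteq\dom A$ can serve for the operators of Example~\ref{ex:sa}. Indeed, for $z\in K$, the proof of \eqref{lower} goes through with $d^*=\pm A(x-z)$ and gives $\Phi(z,z^*)\ge\scal{z}{Az}+\sigma_K(z^*-Az)=\Psi(z,z^*)$. For $z\notin K$, we have $\Phi(z,z^*)=+\infty$. So the set must leave the domain, as $C$ does.
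\end{remark}

If the partner is allowed to vary, then any representative of $A$ can take the place of $F_A$.

\begin{corollary}\label{c:rep}
Suppose that $\dom A$ is not closed, and let $F_1$ be a BC--function representing $A$. Then $(F_1,F_{N_C})$ and $(F_1,F_A)$ are admissible, and at least one of them has an infinite gap.
\end{corollary}

\begin{proof}
The first pair is admissible by Theorem~\ref{main}(i). The second is admissible by Proposition~\ref{p:adm}, because $A+A=2A$ and $u^*=\frac12u^*+\frac12u^*$.

Fix $z\in C\smallsetminus\dom A$. If $F_1^*(\cdot,z)\equiv+\infty$, then $F_1\ge F_A$ and Theorem~\ref{main}(iii) show that the first pair has an infinite gap at $(z,0)$.

Otherwise, $\beta:=F_1^*(v^*,z)<+\infty$ for some $v^*$. Take $(a_n,a_n^*)$ from Lemma~\ref{l:form}. The points $-\frac12(a_n,a_n^*)$ and $\frac14(a_n,a_n^*)$ lie in $\gra A$, and $F_1\ge F_A$. So, for all $x\in X$ and $p^*,q^*\in X^*$,
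\begin{align*}
F_1(x,p^*)&\ge\scal{x}{v^*}+\scal{z}{p^*}-\beta,\\
F_1(x,p^*)&\ge-\tfrac12\scal{x}{a_n^*}-\tfrac12\scal{a_n}{p^*}-\tfrac14\mu,\\
F_A(x,q^*)&\ge\tfrac14\scal{x}{a_n^*}+\tfrac14\scal{a_n}{q^*}-\tfrac1{16}\mu .
\end{align*}
Add the third inequality to the average of the first two. The terms $\scal{x}{a_n^*}$ cancel, and letting $n\to\infty$ gives
\[
F_1(x,p^*)+F_A(x,q^*)\ge\scal{x}{\tfrac12v^*}+\scal{\tfrac14z}{p^*+q^*}-\tfrac12\beta-\tfrac3{16}\mu .
\]
Thus $\Phi(\frac14z,\frac12v^*)<+\infty$ for the second pair, whereas $F_A^*(\cdot,\frac14z)\equiv+\infty$.
\end{proof}

\section{Problem~\ref{prob} with an arbitrary partner}\label{s:class}

The remaining counterexamples come from a single operator $T$ on $\RR^2$, defined by
\[
\gra T:=\Big\{\big((\sigma+2rt,\,t),\,(r,\,-r^2-\nu)\big)\ \Big|\ r\in\RR,\ \sigma\in\partial|\cdot|(r),\ t,\nu\ge0,\ t\nu=0\Big\}.
\]
It is a partial inverse, in the sense of Spingarn \cite{Sp}, of the saddle operator of $|r|+r^2t$ on $\RR\times[0,+\infty[$.

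\begin{lemma}\label{l:T}
The operator $T$ is maximally monotone, and the following hold.
\begin{enumerate}
\item $T(s,0)=\{(r,q)\mid r\in N_{[-1,1]}(s),\ q\le-r^2\}$ for every $s\in\RR$.
\item $F_T^*\big((w_1,w_2),(-1,0)\big)=+\infty$ whenever $w_1>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For two points of the graph, the pairing of the differences is
\[
(\sigma-\sigma')(r-r')+(r-r')^2(t+t')+t\nu'+t'\nu\ge0 .
\]
By Fact~\ref{f:Minty}, maximality amounts to solving $r+\sigma+2rt=\alpha$ and $t-r^2-\nu=\beta$ for given $\alpha,\beta\in\RR$. Let $\sigma$ be the projection of $\alpha$ onto $[-1,1]$, and put $r(t):=(\alpha-\sigma)/(1+2t)$. Then $\sigma\in\partial|\cdot|(r(t))$, and the first equation holds for all $t\ge0$. If $-r(0)^2\le\beta$, the intermediate value theorem solves the second with $\nu=0$. Otherwise, take $t=0$ and $\nu=-r(0)^2-\beta$.

(i): Put $t=0$ in the definition.

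(ii): Let $k\in\NN$. The value $F_T\big((k,1),(-k^2,-k^4)\big)$ is the supremum, over the parameters of $\gra T$, of
\[
kr-r^2-|r|-k^2\sigma-\nu-t(r+k^2)^2 .
\]
This expression is at most $k^2$ if $r\le0$. If $r>0$, then $\sigma=1$ and it is at most $\frac14k^2-k^2$. Hence
\[
F_T^*\big((w_1,w_2),(-1,0)\big)\ge(kw_1+w_2)+k^2-k^2\longrightarrow+\infty.\qedhere
\]
\end{proof}

We transfer operators to $X$ in the standard way. Let $U\colon\RR^d\to X$ be linear and injective, and let $S$ be maximally monotone on $\RR^d$. Define $S^U$ by
\[
\gra S^U:=\{(U\xi,y^*)\mid U^*y^*\in S\xi\}.
\]
Since $U^*$ is onto, $F_{S^U}(U\xi,y^*)=F_S(\xi,U^*y^*)$, and therefore
\begin{equation}\label{lift}
F_{S^U}^*(w^*,U\zeta)\ge F_S^*(U^*w^*,\zeta).
\end{equation}
Moreover, $S^U$ is maximally monotone. It is clearly monotone, and its values are invariant under adding $(\ran U)^\perp$. So any point whose addition preserves monotonicity has the form $(U\xi,x^*)$, and then $U^*x^*\in S\xi$ by the maximality of $S$.

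\begin{proposition}\label{p:seg}
Let $F_1$ be a BC--function representing $A$. Suppose that $\dom A$ contains a segment at every point of which some fixed $\psi\in X^*\smallsetminus\{0\}$ attains its supremum over $\dom A$. Then there is a maximally monotone $B$ such that $(F_1,F_B)$ is admissible and $\Psi-\Phi$ is unbounded above on $\dom\Phi$. If $A$ is a linear relation and $F_1=F_A$, then the pair has an infinite gap.
\end{proposition}

\begin{proof}
\emph{Step 1: Normalization.} The closed sets $A^{-1}(nB_{X^*})$ cover the segment, so by Baire's theorem one of them contains a subsegment. Let $x_0$ be its midpoint. Replacing each function $F$ by $F(x+x_0,x^*)-\scal{x_0}{x^*}$ translates the represented operators. It preserves BC--functions, Fitzpatrick functions and admissibility, and it changes $\Phi$ and $\Psi$ by the same translation and the same linear term. So we may assume that there are $e\ne0$ and $\rho>0$ with
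\[
[-2e,2e]\subseteq A^{-1}(\rho B_{X^*}),\qquad\scal{e}{\psi}=0,\qquad\psi\le0\text{ on }\dom A.
\]
If $A$ is linear, then $\psi$ vanishes on $\dom A$, and any nonzero $e\in\dom A$ will do without translation.

Choose $g\in X$ with $\scal{g}{\psi}=1$. Put $U(s,t):=se+tg$ and $B:=T^U$.

\emph{Step 2: Admissibility.} For $|s|\le1$, set
\[
m(s):=\{\scal{e}{a^*}\mid a^*\in A(se),\ \|a^*\|\le\rho\}.
\]
The map $m$ is monotone and bounded, its graph is closed, and its values are nonempty intervals. Let $P$ be the projection of $\RR$ onto $[-1,1]$. For each $\alpha\in\RR$, Kakutani's theorem gives $s\in P(\alpha-m(s))$, that is, $\alpha\in s+m(s)+N_{[-1,1]}(s)$. Thus $m+N_{[-1,1]}$ is maximally monotone on $\RR$. Transferring it by $s\mapsto se$, we see that
\[
G:=\{(se,u^*)\mid|s|\le1,\ \scal{e}{u^*}\in m(s)+N_{[-1,1]}(s)\}
\]
is a maximally monotone graph in $X\times X^*$.

Let $(se,u^*)\in G$. Write $\scal{e}{u^*}=\scal{e}{a^*}+r$ with $a^*\in A(se)$, $\|a^*\|\le\rho$ and $r\in N_{[-1,1]}(s)$. Put
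\[
\lambda:=r^2+|\scal{g}{u^*-a^*}|,\qquad b^*:=u^*-a^*-\lambda\psi .
\]
Since $\psi$ is maximized over $\dom A$ at $se$, the maximality of $A$ gives $a^*+\lambda\psi\in A(se)$. Moreover, $\scal{e}{b^*}=r$ and $\scal{g}{b^*}\le-r^2$, so $b^*\in B(se)$ by Lemma~\ref{l:T}(i). Hence $G\subseteq\gra(A+B)$, and equality holds because $G$ is maximal. As $|r|\le\|e\|(\|u^*\|+\rho)$, the norm of $b^*$ is bounded by an increasing function of $\|u^*\|$. By Proposition~\ref{p:adm}, $(F_1,F_B)$ is admissible.

\emph{Step 3: An upper bound for $\Phi$.} Choose $c^*\in A(-e)$, $d^*\in Ae$ and $p^*\in A(2e)$, all of norm at most $\rho$. Choose $e^*$ with $\scal{e}{e^*}=1$. Let $k>0$ and $z^*:=c^*+ke^*$. For $0<\theta<1$, both $(-e,c^*)$ and $(e,d^*+k\theta^{-1}e^*)$ lie in $G$. By \eqref{ongraph} and the convexity of $\Phi$,
\[
\Phi\big((2\theta-1)e,\ (1-\theta)c^*+\theta d^*+ke^*\big)\le-(1-\theta)\scal{e}{c^*}+\theta\scal{e}{d^*}+k .
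\]
Since $\Phi$ is lower semicontinuous, letting $\theta\downarrow0$ gives $\Phi(-e,z^*)\le k+\rho\|e\|$.

\emph{Step 4: A lower bound for $\Psi$.} Suppose that $F_B^*(z^*-v^*,-e)<+\infty$. By \eqref{lift} and Lemma~\ref{l:T}(ii),
\begin{equation}\label{force}
\scal{e}{v^*}\ge\scal{e}{z^*}=\scal{e}{c^*}+k .
\end{equation}
Hence $F_B^*(z^*-v^*,-e)\ge\scal{-e}{z^*-v^*}\ge0$. Testing the conjugate of $F_1$ at $(2e,p^*)\in\pos F_1$, we get
\[
F_1^*(v^*,-e)\ge2\scal{e}{v^*}-3\scal{e}{p^*}\ge2k-5\rho\|e\|.
\]
Thus $\Psi(-e,z^*)-\Phi(-e,z^*)\ge k-6\rho\|e\|$, and $k$ is arbitrary.

Finally, let $A$ be linear and $F_1=F_A$. If $F_A^*(v^*,-e)<+\infty$, then $v^*\in A(-e)=c^*+(\dom A)^\perp$, so $\scal{e}{v^*}=\scal{e}{c^*}$. This is incompatible with \eqref{force}. Therefore $\Psi(-e,z^*)=+\infty$.
\end{proof}

We can now state the classification.

\begin{theorem}\label{class}
Let $F_1$ be a BC--function representing $A$. Assume that $A$ is a linear relation or that $X$ is finite-dimensional. Then the following are equivalent.
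\begin{enumerate}
\item Every admissible pair $(F_1,F_2)$ is exact.
\item Every admissible pair $(F_1,F_B)$, with $B$ maximally monotone, is exact.
\item $\dom A\smallsetminus\inte\dom A$ contains no segment.
\end{enumerate}
For a linear relation, \emph{(iii)} says that $\dom A=\{0\}$ or $\dom A=X$.
\end{theorem}

\begin{proof}
The last statement holds because a proper subspace has empty interior. The implication (i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii): Suppose that (iii) fails. If $A$ is linear, then $\dom A$ is a nonzero proper subspace. When it is not closed, Corollary~\ref{c:rep} contradicts (ii). When it is closed, Proposition~\ref{p:seg} does so, with any nonzero $\psi\in(\dom A)^\perp$.

If $X$ is finite-dimensional, then $\inte\overline{\dom A}=\inte\dom A$ by Fact~\ref{f:Minty}. So the midpoint of a segment in $\dom A\smallsetminus\inte\dom A$ is a boundary point of the convex set $\overline{\dom A}$. A supporting functional at this point is constant on the segment, and Proposition~\ref{p:seg} applies again.

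(iii)$\Rightarrow$(i): Let $(F_1,F_2)$ be admissible, with $F_2$ representing $B$. Then $A+B$ is maximally monotone. We distinguish two cases.

\emph{Case 1}: $\dom(A+B)=\{x_0\}$. Then $\gra(A+B)=\{x_0\}\times X^*$. For $z=x_0$, the required equality and attainment follow from \eqref{ongraph}. For $z\ne x_0$, \eqref{ongraph} gives
\[
\Phi(z,z^*)\ge\sup_{x^*\in X^*}\big[\scal{x_0}{z^*}+\scal{z-x_0}{x^*}\big]=+\infty .
\]

\emph{Case 2}: $\dom(A+B)$ has at least two points. If $A$ is linear, then $\dom A=X$. If $X$ is finite-dimensional, then $\dom(A+B)$ contains a segment by Fact~\ref{f:Minty}, and this segment meets $\inte\dom A$ by (iii). Either way, $\dom B\cap\inte\dom A\ne\varnothing$. Hence $0$ is an interior point of $P_X\dom F_1-P_X\dom F_2$, and Fact~\ref{f:SZ} gives exactness.
\end{proof}

\begin{corollary}
Problem~\ref{prob} has an affirmative answer in $X$ if and only if $\dim X\le1$. If $\dim X\ge2$, then some admissible pair of Fitzpatrick functions has an infinite gap.
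\end{corollary}

\begin{proof}
If $\dim X\le1$, then the domain of every maximally monotone operator is an interval, so Theorem~\ref{class}(iii) holds. If $\dim X\ge2$, apply Proposition~\ref{p:seg} to $A=N_Y$ and $F_1=F_A$, where $Y$ is a one-dimensional subspace.
\end{proof}

\begin{remark}
In the plane, the pair just obtained can be taken to be $(F_{N_Y},F_T)$ with $Y=\RR\times\{0\}$. Neither infinite dimensions nor unbounded linear operators are therefore needed for a negative answer to Problem~\ref{prob}. Within the class of linear relations and normal cones of bounded sets, however, Theorem~\ref{main} shows that a nonclosed domain is both necessary and sufficient.
\end{remark}

\begin{remark}
Proposition~\ref{p:seg} holds for nonlinear operators in every reflexive space. We have not determined whether the equivalence in Theorem~\ref{class} extends to all nonlinear operators in infinite dimensions.
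\end{remark}

\end{document}
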